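# A Tight Width–Accuracy Trade-off for Upper Bounds on Dec-POMDPs with Positive Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Koops, Junges and Jansen compute upper bounds for long-horizon Dec-POMDPs by revealing the state at regular intervals. We determine how far this heuristic can be improved, in the worst case, by methods of *width* $m$. Such methods reason jointly about at most $m$ observation histories per agent and stage. They include arbitrary adaptive revelation of information that leaves at most $m$ lossless clusters, and level $m$ of the Sherali–Adams hierarchy.

If all transition probabilities are positive, periodic state revelation of width $m\ge 2$ overestimates the optimal value for horizon $h$ by $O(h/\log m)$. We construct one such Dec-POMDP, with two agents, on which every method of width $m$ overestimates it by $\Omega(h/\log m)$, provided $h$ exceeds a constant times $\log m$. On this model, $N$ expansions of small-step multi-agent A\* with a heuristic of width $m$ weaken the lower bound by only $O(\log\log N)$. No complexity assumptions are needed.

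## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), agents maximize a shared reward while each sees only its own observations. Exact and $\epsilon$-optimal solving are NEXP-hard [Bernstein et al., 2002; Rabinovich et al., 2003]. For long horizons, solvers therefore report a policy together with an upper bound on the optimal value. This paper asks how accurate a scalable upper bound can be.

**Terminal reward heuristics.** The algorithm TR-MAA\* of Koops et al. [2024] reveals the state to all agents every $r$ stages. This splits the problem into Dec-POMDPs of horizon $r$ and keeps the number of private histories small. The authors observe that the resulting bounds can be loose. Many refinements suggest themselves. One could reveal only old information, reveal it gradually, choose what to reveal from the past actions, or charge the agents for using it. We show that, at a given width, these refinements cannot improve the worst-case rate.

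The proof has three technical ingredients.

**Technical ingredient 1: Local certificates.** We regard an upper bound as a proof that its difference from the value of any policy is a sum of nonnegative terms. The *width* of the proof is the number of histories, per agent and stage, on which a single term may depend. For the usual heuristics, this is the number of types in the Bayesian games that they solve. The number of terms, and the time spent finding them, are unlimited.

**Technical ingredient 2: Expanders from carry arithmetic.** Two agents receive the digits of two vectors, which are related by a hidden integer matrix. They decide when to stop and must then give coordinated answers. After $n$ digits, their histories form an edge of an expander with few short cycles. Expansion makes coordination impossible. The scarcity of short cycles prevents a certificate from proving this unless its width is exponential in $n$. Since the agents choose $n$, one model is hard for all widths.

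**Technical ingredient 3: A hidden register without a persistent state.** With positive transition probabilities, the state cannot store the hidden matrix for long. We instead split the matrix and the carry into two random shares, which the agents hand back through their actions. The state is only used to check that they do so correctly.

**Contributions.** For Dec-POMDPs with positive transition probabilities, we bound the error of state revelation by a model-dependent constant per revelation (Theorem 1). Our main result is a matching lower bound for all certificates on one fixed model, even if the width varies between stages (Theorem 2). On that model, for small $\epsilon$ and long horizons, an error of $\epsilon$ per stage needs width $2^{\Theta(1/\epsilon)}$, which the terminal reward heuristic attains. We also show that small-step search does little to help (Theorem 3).

### Related Work

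Oliehoek et al. [2008] order the MDP, POMDP and delayed-sharing heuristics by tightness. Koops et al. [2023] introduce small-step multi-agent A\* (MAA\*) and recursive heuristics. Dibangoye et al. [2016] interpolate between occupancy states. For a single agent, Krale et al. [2025] tighten state revelation by delaying it and by optimizing the interpolation weights. These works give particular bounds. We know of no earlier lower bound on the error of all such relaxations as a function of their width. The NEXP-hardness results let the model grow with the input and give no such rate.

The closest lower bounds are the Sherali–Adams integrality gaps for Max-Cut of Fernandez de la Vega and Kenyon-Mathieu [2007] and Charikar et al. [2009]. See O'Donnell and Schramm [2019] for upper bounds. Our locally consistent distributions follow the method of Charikar et al., and we claim no novelty for that step. Their instances are random graphs that grow with the level of the hierarchy. We need all instances to come from one finite model whose state is forgotten at every stage.

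We also use Margulis' [1982] argument against short cycles and the finite-state realization of integer matrices by Brunner and Sidki [1998]. The idea of letting two separated parties store a verifier's memory is from Feige and Shamir [1992]. The counting argument for Theorem 3 is in the spirit of Helmert and Röger [2008].

## 2 Problem Statement

We use the notation of Koops et al. [2024]. A Dec-POMDP has finite sets of states $\mathcal S$, local actions $\mathcal A_i$ and local observations $\mathcal O_i$. It has an initial belief $b$, transition probabilities $\Pr(s'\mid s,\mathbf a)$, observation probabilities $\Pr(\mathbf o\mid\mathbf a,s')$ and rewards $R(s,\mathbf a)$.

A local observation history (LOH) of agent $i$ at stage $t$ is an element of $\mathcal O_i^t$. A policy $\pi\in\Pi$ assigns a local action to every LOH at stages $0,\dots,h-1$. Its expected total reward is $V_\pi(b,h)$, and $V^*(b,h)=\max_\pi V_\pi(b,h)$. We identify a state with the belief concentrated on it. We write $\omega=\max(2,\max_i|\mathcal O_i|)$, and $\log$ has base 2.

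**Definition 1 (Certificate).** Let $\mathbf m=(m_0,\dots,m_{h-1})$ be positive integers. A function $f\colon\Pi\to\mathbb R$ is *$\mathbf m$-local* if there are sets $H_{i,t}\subseteq\mathcal O_i^t$ with $|H_{i,t}|\le m_t$ such that $f(\pi)$ depends only on the actions that $\pi$ assigns to these LOHs. A *certificate of width $\mathbf m$* for a number $U$ is an identity

$$U-V_\pi(b,h)=\sum_j f_j(\pi)\qquad\text{for all }\pi\in\Pi, \tag{1}$$

with finitely many nonnegative $\mathbf m$-local functions $f_j$. Its *error* is $U-V^*(b,h)$.

Each $f_j$ may use different sets $H_{i,t}$. We speak of width $m$ if all $m_t$ equal $m$.

> **Problem statement:** Given $\mathbf m$, how small an error can certificates of width $\mathbf m$ guarantee, and how does state revelation compare?

## 3 Heuristics as Certificates

We first show that Definition 1 covers heuristics that give the agents additional information.

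An *occupancy state* at stage $t$ is a distribution $\mu$ over the state and one private *type* per agent, from finite type sets. A decision rule $d$ maps each agent's types to its actions. It yields an expected reward $R(\mu,d)$ and a successor $\mu^d$, in which every type is extended by the new observation.

**Definition 2.** A *revelation bound of width $\mathbf m$* is a number derived for $b$, with trivial types at stage 0, by finitely many applications of these rules.

1. *End.* At stage $h$, derive 0 for any $\mu$.
2. *Backup.* Suppose that $\mu$ is at stage $t$ and has at most $m_t$ types per agent. From bounds $U_d$ for all $\mu^d$, derive $\max_d\,(R(\mu,d)+U_d)$ for $\mu$.
3. *Public revelation.* Suppose that $\mu=\sum_jp_j\mu_j$ is a convex combination. From bounds $U_j$ for the $\mu_j$, derive $\sum_jp_jU_j$ for $\mu$.
4. *Private revelation.* Suppose that $\mu$ arises from $\nu$ when the agents independently apply stochastic maps to their own types. From a bound for $\nu$, derive the same bound for $\mu$.

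Rules 3 and 4 express the standard comparison of information in games with common interests [Lehrer et al., 2010]. Their use may depend on all earlier decision rules. Rule 3 includes interpolation between occupancy states. Rule 4 includes the removal of types of probability zero. It also includes lossless clustering by probabilistic equivalence [Oliehoek et al., 2009], because an agent can resample its type from its cluster.

In particular, the MDP and POMDP heuristics have width 1, and sharing observations with delay $k$ has width $\omega^k$.

**Lemma 1.** *Every revelation bound of width $\mathbf m$ has a certificate of width $\mathbf m$.*

Certificates also cover other methods. If $V_\pi(b,h)=\sum_jv_j(\pi)$ for local functions $v_j$, then $\sum_j\max_\pi v_j(\pi)$ has a certificate. This permits arbitrary local penalties that sum to zero, in the spirit of Brown et al. [2010]. The level-$m$ proofs of Sherali and Adams [1990] are the case where each $f_j$ depends on at most $m$ decisions in total.

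**Terminal reward heuristic.** Fix stages $0=t_0<t_1<\dots<t_J<t_{J+1}=h$. Let $U_{J+1}=0$ and

$$U_j(b')=\max_\pi\ \mathbb E_\pi\Big[\sum_{t=t_j}^{t_{j+1}-1}R(s^t,\mathbf a^t)+U_{j+1}(s^{t_{j+1}})\ \Big|\ s^{t_j}\sim b'\Big],$$

where $\pi$ ranges over policies of horizon $t_{j+1}-t_j$. We say that $U_0(b)$ is obtained by *revealing the state at $t_1,\dots,t_J$*. For $t_j=jr$, this is the terminal reward heuristic of Koops et al. [2024], with its subproblems solved exactly.

Its error is governed by the value of knowing the initial state,

$$K=\sup_{h',\,s,\,b'}\big(V^*(s,h')-V^*(b',h')\big).$$

A restart argument gives:

**Theorem 1.** *Revealing the state at $t_1,\dots,t_J$ gives a certificate of width $\omega^{t-t_j}$ at stages $t_j\le t<t_{j+1}$. If $K$ is finite, its error is at most $KJ$. If all transition probabilities are at least $p>0$, then $K\le(\max R-\min R)/p$.*

Both proofs are in App. A.

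## 4 A Hard Dec-POMDP

We first define a one-shot game for two agents, and then a Dec-POMDP in which they can play it repeatedly at any size.

**The digit game.** Let

$$G_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad G_1=\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad G_2=\begin{pmatrix}1&0\\2&1\end{pmatrix},$$

with signs $\chi_0=1$ and $\chi_1=\chi_2=-1$. In the game of size $n$, we draw $\theta\in\{0,1,2\}$ and $X\in(\mathbb Z/3^n\mathbb Z)^2$ independently and uniformly. Agent 1 sees $X$ and agent 2 sees $Y=G_\theta X$. Each answers $\pm1$, and they want the product of their answers to be $\chi_\theta$.

Let $\mathcal G_n$ be the corresponding bipartite multigraph. For every pair $(X,\theta)$, it has an edge of sign $\chi_\theta$ from the left vertex $X$ to the right vertex $G_\theta X$.

Write $\|f\|^2=\mathbb E f^2$. The agents cannot play this game well at any size:

**Lemma 2.** *There is a rational $\lambda\in[\frac12,1)$ such that for all $n\ge0$ and all real functions $f,g$,*

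$$\mathbb E\big[\chi_\theta f(X)g(Y)\big]\le\lambda\,\|f\|\,\|g\|.$$

On small sets of vertices, however, they appear to play well. A *$k$-consistent family* on a graph consists of a distribution $\nu_W$ over answers $\xi\in\{\pm1\}^W$ for every set $W$ of at most $k$ vertices. It must satisfy that $\nu_{W'}$ is the marginal of $\nu_W$ whenever $W'\subseteq W$. The *score* of an edge $vw$ is its sign times the expectation of $\xi_v\xi_w$ under $\nu_{\{v,w\}}$.

**Lemma 3.** *There is a constant $C\ge1$ such that, whenever $m\ge1$ and $n+1\ge C\log(2m)$, the graph $\mathcal G_n$ has a $2m$-consistent family with average edge score at least $(1+\lambda)/2$.*

We prove both lemmas in App. B. From now on, we fix $\lambda$ and $C$, and we set $c=(1-\lambda)/2$.

**The register.** The game can be generated one digit at a time. A *register* is a pair $(\theta,\kappa)$, where $\kappa\in\mathbb Z^2$ is a carry. A *step* draws $x\in\{0,1,2\}^2$ uniformly and writes

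$$G_\theta x+\kappa=y+3\kappa',\qquad y\in\{0,1,2\}^2.$$

It outputs $x$ and $y$, and the new register is $(\theta,\kappa')$. Starting from $\kappa=0$, the first $n$ steps output the base-3 digits of $X$ and $Y$, least significant first.

The carry is $0$ if $\theta=0$, is $(j,0)$ if $\theta=1$, and is $(0,j)$ if $\theta=2$, with $j\in\{0,1,2\}$. So there are seven registers. We identify them with $\mathbb F_7$ such that the register with $\theta=0$ is $0$.

Two *shares* $\alpha,\beta\in\mathbb F_7^2$ encode the register $\alpha_1+\beta_1+\alpha_2\beta_2$. To *deal* a register is to draw uniformly one of the $7^3$ pairs that encode it.

**Definition 3 (The model $\mathcal M$).** Fix $\delta\in(0,1)$, for instance $\delta=\frac12$. The states are the $7^4$ pairs of shares. The agents choose actions $(u_1,\alpha)$ and $(u_2,\beta)$, where $u_i=0$ means *wait* and $u_i=\pm1$ is an *answer*. Let $(\theta,\kappa)$ be the register encoded by the submitted shares $\alpha,\beta$.

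1. If both agents wait, perform a step, which gives $x$, $y$ and a new register. Otherwise, *restart*: set $x=y=0$ and take the new register $(\theta',0)$ with $\theta'$ uniform.
2. Deal the new register as $(\alpha',\beta')$. Agent 1 observes $(x,\alpha')$ and agent 2 observes $(y,\beta')$.
3. With probability $\delta$, the next state is $(\alpha',\beta')$. Otherwise, it is drawn uniformly.

This specifies the joint distribution of $(s',\mathbf o)$ given $\mathbf a$, and hence the transition and observation probabilities. The shares $(0,0)$ count as dealt at stage 0, and $b$ is given by item 3 for this pair.

The *prize* is $0$ if both agents wait, $\chi_\theta u_1u_2-\lambda$ if both answer, and $-2$ if exactly one answers. The reward is

$$R(s,\mathbf a)=\text{prize}+\frac3\delta\Big(\mathbf 1[s=(\alpha,\beta)]-\frac{1-\delta}{|\mathcal S|}\Big)-3. \tag{2}$$

All transition probabilities lie between $(1-\delta)/|\mathcal S|$ and $(1+6\delta)/|\mathcal S|$, and they do not depend on the current state.

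Call a stage *honest* if both agents submit the shares that they were last dealt. In expectation, Eq. (2) pays the prize and charges 3 for a dishonest stage. The agents can win once at stage 0, where the register is known. Afterwards, the fee $\lambda$ makes playing unprofitable (App. C):

**Lemma 4.** *In $\mathcal M$, we have $V^*(b,h)=1-\lambda$ for every $h\ge1$.*

## 5 Lower Bounds

If a certificate is narrow at some stage, it cannot rule out that the agents win a sufficiently large digit game there. We count how often this happens.

**Definition 4.** Let $t_0=0$. For $j\ge1$, let $t_j$ be the least stage $t\le h-1$ with

$$t-t_{j-1}\ge C\log(2m_t),$$

as long as such a stage exists. We call $t_1,\dots,t_J$ the *bottlenecks* of $\mathbf m$, and write $J(\mathbf m)$ for their number.

Lemmas 3 and 4 yield our main result (App. D):

**Theorem 2.** *For every horizon $h$ and every $\mathbf m$, each certificate of width $\mathbf m$ for $\mathcal M$ has error at least $c\,J(\mathbf m)$.*

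In particular, an error below $c$ requires $m_t>2^{t/C-1}$ at every stage $t$. For constant width $m$, the bottlenecks are the multiples of $r_m=\lceil C\log(2m)\rceil$. Theorems 1 and 2 then give matching bounds.

**Corollary 1.** *The least error $E$ of a certificate of width $m$ for $\mathcal M$ satisfies*

$$c\,\Big\lfloor\frac{h-1}{r_m}\Big\rfloor\ \le\ E\ \le\ K\,\Big\lfloor\frac{h-1}{r}\Big\rfloor,\qquad r=1+\lfloor\log_\omega m\rfloor .$$

*The terminal reward heuristic with period $r$ satisfies the upper bound. Hence $E=\Theta(h/\log(2m))$, uniformly over $m\ge1$ and $h>r_m$.*

**Varying widths.** The comparison also applies to methods that distribute their effort unevenly over the stages. Suppose that a certificate of width $\mathbf m$ has error $E$ on $\mathcal M$. Take any Dec-POMDP with finite $K$, and reveal the state at the bottlenecks of $\mathbf m$. The error is at most $KJ(\mathbf m)\le(K/c)E$. For $t_j\le t<t_{j+1}$, we have $t-t_j<C\log(2m_t)$, so the width at stage $t$ is at most $(2m_t)^{C\log\omega}$. State revelation thus matches the error within a constant factor, at polynomially larger width.

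**Search.** TR-MAA\* improves its initial bound by expanding partial policies, stage by stage. It reports the largest heuristic value of an unexpanded node, or the best known policy value if that is larger.

Let $\sigma(\varphi)$ be the first stage that a partial policy $\varphi$ does not fully specify. We say that a heuristic $Q$ has *width $m$* if, for each $\varphi$, Eq. (1) holds with $U=Q(\varphi)$ for all policies that agree with $\varphi$. Here, the width must be $m$ after stage $\sigma(\varphi)$ and is unrestricted up to that stage. The proof of Lemma 1 provides such certificates when backups are restricted to decision rules that agree with $\varphi$.

**Theorem 3.** *Run small-step MAA\* on $\mathcal M$ with a heuristic of width $m$, either without clustering or with clustering by probabilistic equivalence. Let $t\ge0$ be the least integer with $2^{9^t}>N$, and let $h\ge t+2$. After at most $N$ expansions, the reported bound is at least*

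$$c\,\Big\lfloor\frac{h-t-2}{r_m}\Big\rfloor-5(t+2).$$

Here $t=O(\log\log N)$, and the optimal value is below 1. For fixed $m$, removing a constant fraction of the lower bound in Corollary 1 therefore takes doubly exponentially many expansions in $h$.

## 6 Conclusion

For Dec-POMDPs with positive transition probabilities, periodic state revelation attains the optimal worst-case error rate $h/\log m$ among certificates of width $m$. The obstacle is decentralization: for one agent, width 1 already gives the exact value.

The result leaves room for better constants and for better heuristics on particular benchmarks. Our constants come from an expansion theorem, and we have not estimated them. The lower bound does not cover spectral or semidefinite certificates, and our own proof of Lemma 4 is spectral. Whether such arguments can be turned into scalable heuristics remains open.

# Appendix

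App. A contains the proofs for Section 3. App. B analyses the digit game, App. C computes the value of $\mathcal M$, and App. D proves the lower bounds.

## A Heuristics as Certificates

### Proof of Lemma 1

A policy for an occupancy state $\mu$ maps an agent's type and subsequent observations to an action. Let $V_\pi(\mu)$ be its value over the remaining stages. Define locality as before, with these arguments in place of LOHs.

We show by induction that, for every bound $U$ derived for $\mu$, the function $U-V_\pi(\mu)$ is a sum of nonnegative local functions. Rule 1 is trivial.

For Rule 2, let $\pi^t$ be the first decision rule of $\pi$, and let $\pi'$ be the remainder of $\pi$. Then

$$U-V_\pi(\mu)=\sum_d\mathbf 1[\pi^t=d]\,\Big(\big(U-R(\mu,d)-U_d\big)+\big(U_d-V_{\pi'}(\mu^d)\big)\Big).$$

The first inner bracket is a nonnegative constant. The second is a sum of nonnegative local functions of decisions after stage $t$. The indicator depends on at most $m_t$ decisions per agent, all at stage $t$. So all products are local.

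For Rule 3, we have $U-V_\pi(\mu)=\sum_jp_j\,(U_j-V_\pi(\mu_j))$.

For Rule 4, write the stochastic maps as a mixture of tuples $g=(g_i)$ of deterministic maps. Let $\pi\circ g$ be the policy for $\nu$ in which agent $i$ applies $g_i$ to its type and then follows $\pi_i$. Then

$$U-V_\pi(\mu)=\mathbb E_g\big[U-V_{\pi\circ g}(\nu)\big].$$

A local function of $\pi\circ g$ is a local function of $\pi$, since taking images does not enlarge a set. ∎

### Proof of Theorem 1

*Width.* At each revelation, use Rule 3 to condition on the state and all types. Then use Rule 4 to make the types trivial. Between revelations, use Rule 2. This derives $U_0(b)$ with at most $\omega^{t-t_j}$ types per agent at stage $t$, so Lemma 1 applies.

*Error.* We show by downward induction that

$$U_j(b')\le V^*(b',h-t_j)+K(J-j).$$

For $j=J$, equality holds. For $j<J$, let $\pi$ attain $U_j(b')$. Let $v$ be its expected reward before stage $t_{j+1}$, and let $b''$ be the resulting state distribution. By induction and the definition of $K$, every state $s$ satisfies

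$$U_{j+1}(s)\le V^*(b'',h-t_{j+1})+K(J-j).$$

The agents can follow $\pi$, discard their histories, and continue with an optimal policy for $b''$. Hence $v+V^*(b'',h-t_{j+1})\le V^*(b',h-t_j)$, which completes the induction.

*Positive transitions.* Shift the rewards into $[0,\Delta]$, where $\Delta=\max R-\min R$. This does not change $K$. Let $M_h=\max_sV^*(s,h)$, so that $M_h\ge M_{h-1}$. Suppose that $M_h$ is attained by a state $s$ and a policy $\pi$ with first joint action $\mathbf a$.

Let $v(s')$ be the expected reward of $\pi$ after stage 0, given $s^1=s'$. It does not depend on $s^0$. Conditioning on the first joint observation shows that $v(s')\le M_{h-1}$. With $\Delta'=\Delta-(M_h-M_{h-1})\le\Delta$, we have

$$\sum_{s'}\Pr(s'\mid s,\mathbf a)\,\big(M_{h-1}-v(s')\big)\le\Delta'.$$

All terms are nonnegative, so every $s'$ satisfies

$$v(s')\ \ge\ M_{h-1}-\Delta'/p\ =\ M_h-(\Delta-\Delta')-\Delta'/p\ \ge\ M_h-\Delta/p.$$

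Thus $\pi$ has value at least $M_h-\Delta/p$ from every initial belief. ∎

## B The Digit Game

Let $\Gamma\subseteq SL_2(\mathbb Z)$ be generated by $G_1$ and $G_2$, and let $\Gamma_q$ be its image modulo $q$. We use two published results.

**Fact 1** [Sanov, 1947]. The matrices $G_1$ and $G_2$ generate $\Gamma$ freely.

**Fact 2** [Bourgain and Varjú, 2012, Theorem 1]. Let a finite symmetric subset of $SL_d(\mathbb Z)$ generate a Zariski-dense subgroup of $SL_d$. Then the Cayley graphs of the images of this subgroup modulo $q$, with these generators, form a family of expanders as $q$ ranges over all positive integers.

The Zariski closure of $\Gamma$ contains all upper and all lower unitriangular matrices, so it is $SL_2$. By Fact 2 and the discrete Cheeger inequality [Hoory et al., 2006, Theorem 2.4], there is an $\varepsilon_0\in(0,1)$ such that

$$\sum_{j=1}^2\mathbb E_\gamma\big(F(G_j\gamma)-F(\gamma)\big)^2\ \ge\ \varepsilon_0\,\mathbb E_\gamma F(\gamma)^2 \tag{3}$$

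for every $q$ and every $F\colon\Gamma_q\to\mathbb R$ of mean zero. Here $\gamma$ is uniform in $\Gamma_q$.

### Proof of Lemma 2

Every $\gamma\in\Gamma$ is the identity modulo 2. Since $(I+2A)(I+2B)\equiv I+2(A+B)\pmod 4$, the map

$$\chi(\gamma)=(-1)^{(\gamma_{12}+\gamma_{21})/2}$$

is a homomorphism that depends only on $\gamma$ modulo 4. It satisfies $\chi(G_\theta)=\chi_\theta$.

Take $q=4\cdot3^n$. For each $X$, define $F_X(\gamma)=\chi(\gamma)\,g(\gamma X)$ on $\Gamma_q$. The matrix $G_1^{3^n}$ is the identity modulo $3^n$ and has $\chi=-1$. Multiplication by it changes the sign of $F_X$, so $F_X$ has mean zero.

Apply Eq. (3) to $F_X$ and average over $X$, noting that $\gamma X$ is uniform for each $\gamma$. With $g_\theta(X)=\chi_\theta\,g(G_\theta X)$, this gives

$$\|g_1-g_0\|^2+\|g_2-g_0\|^2\ge\varepsilon_0\|g\|^2.$$

Each $g_\theta$ has norm $\|g\|$, so

$$\Big\|\frac{g_0+g_1+g_2}{3}\Big\|^2=\|g\|^2-\frac19\sum_{\theta<\theta'}\|g_\theta-g_{\theta'}\|^2\le\Big(1-\frac{\varepsilon_0}{9}\Big)\|g\|^2.$$

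By Cauchy–Schwarz, any rational $\lambda$ with $\sqrt{1-\varepsilon_0/9}\le\lambda<1$ works. ∎

### Auxiliary Claims

Parallel edges count as cycles of length 2.

**Claim 1.** *If $n\ge4D$ for an integer $D\ge1$, then at most a fraction $2(4/9)^D$ of the left vertices of $\mathcal G_n$ lie on a cycle of length at most $2D$.*

*Proof.* The three edges at any vertex have distinct labels $\theta$. A cycle of length $2\ell$ through $X$ therefore gives $\gamma X\equiv X\pmod{3^n}$, where

$$\gamma=G_{\theta_{2\ell}}^{-1}G_{\theta_{2\ell-1}}\cdots G_{\theta_2}^{-1}G_{\theta_1}$$

and consecutive labels differ. There are at most $\sum_{\ell\le D}3\cdot2^{2\ell-1}\le2\cdot4^D$ such words with $\ell\le D$.

Delete the factors $G_0^{\pm1}$ from such a word. The result is nonempty. Neighbouring factors either use different generators, or were separated by a single deleted factor and have the same exponent. So the word is reduced, and $\gamma\ne I$ by Fact 1.

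Each factor has absolute row sums at most 3. Hence $\gamma-I$ has a nonzero entry $e$ with $|e|\le9^D+1$, and $\gcd(e,3^n)\le9^D$. The row containing $e$ annihilates at most a fraction $9^D/3^n$ of all $X$. A union bound gives $2\cdot36^D/3^n\le2(4/9)^D$. ∎

The next claim adapts the random-partition and Gaussian-rounding method of Charikar et al. [2009].

**Claim 2.** *For every $\eta\in(0,1)$, there is a $C_1\ge1$ with the following property. Let $k\ge2$ and $D\ge C_1\log k$ be integers. Every finite signed graph without cycles of length at most $2D$ has a $k$-consistent family in which each edge has score at least $1-\eta$.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $\frac2\pi\arcsin\frac{1-\varepsilon}{1+\varepsilon}\ge1-\eta$, and let $\rho=1-\varepsilon$. Choose $C_1$ such that $k^4D\rho^D\le\varepsilon$ for all $k\ge2$ and $D\ge C_1\log k$.

Call a path *short* if it has at most $D$ edges. Two vertices are joined by at most one short path. If $v$ and $w$ are joined by a short path $P$, let $\Sigma(v,w)$ be $\rho^{|P|}$ times the product of the signs on $P$. Otherwise, let $\Sigma(v,w)=0$. In particular, $\Sigma(v,v)=1$.

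Fix a set $W$ of at most $k$ vertices. We show that the submatrix $\Sigma_W+\varepsilon I$ is positive semidefinite.

Let $H$ be the union of all short paths between vertices of $W$, including the trivial ones. It has at most $k^2D$ vertices. Retain each edge of $H$ independently with probability $\rho$. Call the outcome *bad* if a retained path with $D$ edges starts in $W$. Such paths from a given vertex have distinct endpoints, so

$$\Pr(\text{bad})\le k^3D\rho^D.$$

Define a random vector $Z\in\mathbb R^W$ as follows. If the outcome is bad, let $Z=0$. Otherwise, each retained component that meets $W$ is a tree. Indeed, a cycle in it would have more than $2D$ edges and would give a retained path with $D$ edges from $W$. Each such tree has two $\pm1$-labellings in which the product along every edge equals its sign. Choose one uniformly, independently for each tree, and let $Z$ be the labels on $W$.

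If the outcome is not bad, then $v,w\in W$ share a component exactly when they have a short path and it is retained. It follows that

$$\big|\mathbb E[Z_vZ_w]-\Sigma(v,w)\big|\le\Pr(\text{bad}).$$

So $\Sigma_W$ is within operator norm $k\Pr(\text{bad})\le\varepsilon$ of the positive semidefinite matrix $\mathbb E[ZZ^\top]$, as required.

Let $\nu_W$ be the distribution of the signs of a centred Gaussian vector with covariance $\Sigma_W+\varepsilon I$. The entries of $\Sigma$ do not depend on $W$, so the family is consistent. The signs of two centred Gaussians with correlation $a$ have correlation $\frac2\pi\arcsin a$. Every edge therefore has score $\frac2\pi\arcsin\frac{\rho}{1+\varepsilon}\ge1-\eta$. ∎

### Proof of Lemma 3

Let $\eta=(1-\lambda)/4$. Take $C_1$ from Claim 2, enlarged so that $4(4/9)^{C_1}\le\eta$, and let $C=4(C_1+1)$. If $n+1\ge C\log(2m)$, then $D=\lfloor n/4\rfloor$ satisfies $D\ge C_1\log(2m)$.

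Delete all edges at left vertices that lie on a cycle of length at most $2D$. By Claim 1, this deletes at most a fraction $\eta/2$ of the edges. Apply Claim 2 to the remaining graph with $k=2m$. Deleted edges have score at least $-1$. So the average score over all edges of $\mathcal G_n$ is at least $1-2\eta=(1+\lambda)/2$. ∎

## C The Value of $\mathcal M$

We first show that the shares do not help in the digit game.

Consider a restart followed by $n$ honest stages in which both agents wait. We call this the *honest run*. Agent 1 observes $X$ and shares $\boldsymbol\alpha=(\alpha^0,\dots,\alpha^n)$. Agent 2 observes $Y=G_\theta X$ and shares $\boldsymbol\beta=(\beta^0,\dots,\beta^n)$.

**Claim 3.** *In the honest run, all real functions $f(X,\boldsymbol\alpha)$ and $g(Y,\boldsymbol\beta)$ satisfy*

$$\mathbb E[\chi_\theta fg]\le\frac\lambda2\big(\|f\|^2+\|g\|^2\big).$$

*Proof.* Fix a register, and let $B$ be the $49\times49$ zero-one matrix of the pairs $(\alpha,\beta)$ that encode it. Every row and column has seven ones, so each share is uniform.

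Two distinct rows have no common one if their values of $\alpha_2$ agree, and exactly one otherwise. Hence

$$BB^\top=7I+\mathbf 1\mathbf 1^\top-B',$$

where $B'$ is the zero-one matrix indicating equal values of $\alpha_2$. Since $B'$ is positive semidefinite, $B/7$ has singular value 1 on the constants, and all its other singular values are at most $7^{-1/2}$.

Given $(\theta,X)$, all registers are fixed and the pairs $(\alpha^j,\beta^j)$ are independent. Singular values multiply under tensor products. Hence mean-zero functions of $\boldsymbol\alpha$ and of $\boldsymbol\beta$ have conditional correlation at most $7^{-1/2}$ in absolute value; this is the argument of Witsenhausen [1975].

Write $f=\bar f+f'$ and $g=\bar g+g'$, where $\bar f(X)$ and $\bar g(Y)$ are the averages over uniform shares. The cross terms vanish given $(\theta,X)$. Lemma 2 and Cauchy–Schwarz give

$$\mathbb E[\chi_\theta fg]\le\lambda\|\bar f\|\,\|\bar g\|+7^{-1/2}\|f'\|\,\|g'\|.$$

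The claim follows from $7^{-1/2}\le\lambda$, from $ab\le(a^2+b^2)/2$, and from $\|f\|^2=\|\bar f\|^2+\|f'\|^2$ and its analogue for $g$. ∎

### Proof of Lemma 4

Condition on all actions and observations up to a stage. The state then equals the last dealt pair with probability $\delta$, and is otherwise uniform. By Eq. (2), we may therefore replace the reward by the *payoff*: the prize, minus 3 if the stage is dishonest.

Split the play into *rounds*, each ending with a restart or at the horizon. A round contains at most one nonzero prize. In particular, the first round has payoff at most $1-\lambda$.

Fix a policy and condition on the history up to a restart. We show that the next round has expected payoff at most 0.

Extend the honest run to the horizon and feed each agent's policy its part of this run. Say that an agent *departs* when it first answers or submits a wrong share. Let $f\in\{0,\pm1\}$ be the value of $u_1$ when agent 1 departs, with $f=0$ if it never does. Define $g$ in the same way for agent 2. Then $f$ is a function of $(X,\boldsymbol\alpha)$, and $g$ is a function of $(Y,\boldsymbol\beta)$.

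Couple the actual play with the honest run until the first departure. The payoff of the round is then at most

$$\chi_\theta fg-\frac\lambda2(f^2+g^2). \tag{4}$$

To see this, consider three cases.

- If nobody departs, the payoff and Eq. (4) are both 0.
- If both agents depart at the same stage, by answering with correct shares, both equal $\chi_\theta fg-\lambda$.
- Otherwise, the first departure is a lone answer or a dishonest stage. The payoff of the round is at most $-2$, while Eq. (4) is at least $-1-\lambda$.

By Claim 3, Eq. (4) has expectation at most 0. Summing over rounds gives $V^*(b,h)\le1-\lambda$. The agents attain this value by honestly answering 1 at stage 0 and honestly waiting afterwards. ∎

## D Lower Bounds

### Proof of Theorem 2

Let $t_1,\dots,t_J$ be the bottlenecks, and let $n_j=t_j-t_{j-1}-1$. For every $j$, introduce a block of variables $\xi_{j,v}\in\{\pm1\}$, one for each vertex $v$ of $\mathcal G_{n_j}$.

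Each assignment $\xi$ defines a policy $\pi^\xi$, in which an agent always submits its last dealt share and acts as follows.

- At stage 0, it answers 1.
- At stage $t_j$, it answers $\xi_{j,v}$. Here $v$ is the vertex on its side of $\mathcal G_{n_j}$ given by the digits in its last $n_j$ observations.
- At all other stages, it waits.

The agents restart at stage $t_{j-1}$ and then wait $n_j$ times. So they play the digit game of size $n_j$ at stage $t_j$, and

$$V_{\pi^\xi}(b,h)=1-\lambda+\sum_{j=1}^J\Big(\mathbb E_{vw}\big[\operatorname{sign}(vw)\,\xi_{j,v}\,\xi_{j,w}\big]-\lambda\Big), \tag{5}$$

where $vw$ is a uniform edge of $\mathcal G_{n_j}$.

Call a set of variables *small* if it has at most $2m_{t_j}$ variables in block $j$, for each $j$. By Lemma 3, every block has a $2m_{t_j}$-consistent family with average score at least $(1+\lambda)/2$. Taking products over the blocks gives consistent distributions $\nu_W$ for all small sets $W$.

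The monomials $\xi^W=\prod_{(j,v)\in W}\xi_{j,v}$ are linearly independent functions of $\xi$. We can therefore define a linear functional $\widetilde{\mathbb E}$ on the span of the monomials with small $W$ by

$$\widetilde{\mathbb E}\,\xi^W=\mathbb E_{\nu_W}\xi^W.$$

A function $F$ that depends only on a small set $W$ is a combination of monomials over subsets of $W$. By consistency, $\widetilde{\mathbb E}F=\mathbb E_{\nu_W}F$. In particular, $\widetilde{\mathbb E}1=1$, and $\widetilde{\mathbb E}F\ge0$ if such an $F$ is nonnegative.

If $f$ is $\mathbf m$-local, then $\xi\mapsto f(\pi^\xi)$ depends only on a small set. Indeed, the action at an LOH of stage $t_j$ depends on one variable of block $j$, and all other actions do not depend on $\xi$.

Now substitute $\pi^\xi$ into Eq. (1) and apply $\widetilde{\mathbb E}$. The right-hand side is nonnegative. With Eq. (5) and Lemma 4, we obtain

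$$U\ \ge\ 1-\lambda+J\Big(\frac{1+\lambda}{2}-\lambda\Big)\ =\ V^*(b,h)+cJ.\qquad∎$$

### Proof of Theorem 3

Consider the partial policy that waits honestly at stages $0,\dots,t-1$. The register stays 0, so both agents see the same uniform string of $t$ digit pairs. LOHs with different strings give different beliefs about the other agent's string, and are never clustered together.

Agent 1 therefore has at least $9^t$ clusters at stage $t$. So the search tree has at least $2^{9^t}>N$ nodes that specify exactly the stages $0,\dots,t$. One of them is not expanded. Let $\varphi$ be the first unexpanded node on the path from the root to it. This node has been generated, so the reported bound is at least $Q(\varphi)$. It specifies no action after stage $t$, and $\sigma(\varphi)\le t+1$.

Complete $\varphi$ arbitrarily through stage $t$, and let both agents honestly answer 1 at stage $t+1$. Each of these $t+2$ stages has payoff at least $-5$. Continue as in the proof of Theorem 2, with answers at the stages

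$$t+1+jr_m,\qquad 1\le j\le J=\Big\lfloor\frac{h-t-2}{r_m}\Big\rfloor .$$

All resulting policies $\pi^\xi$ agree with $\varphi$. They depend on $\xi$ only at these $J$ stages, where the certificate for $Q(\varphi)$ has width $m$. Applying $\widetilde{\mathbb E}$ to this certificate gives $Q(\varphi)\ge cJ-5(t+2)$. ∎
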